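# Minimax choice of integer differencing orders for sequences with periodically stationary long memory multiple seasonal increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasting formulas for a sequence with the increment operator $\prod_{s\in S}(1-B^s)^{d_s}$, $d_s\ge0$, start from a splitting $d=R+D$ with integer $R$ which leaves all memory parameters in $(-1/2,1/2)$. We find when such a splitting exists and how large the defect can be otherwise. Apart from orders with a half-integer memory parameter, it always exists if and only if $S$ is closed under greatest common divisors. For any other $S$, at least a quarter of all orders have none. For $r$ seasons, the worst-case modulus of the memory parameters left by the best splitting equals $\lfloor (r+1)^2/4\rfloor/(r+1)$. For seasons not exceeding $n$ it is $2^{(1/2+o(1))\log n/\log\log n}$, and we express it, within powers of $\log n$, through an Euler product. With the same precision we obtain the hereditary discrepancy of homogeneous arithmetic progressions, known before up to a constant factor in the exponent. For scalar sequences with analytic short memory spectrum, we also find the logarithmic asymptotics, in the number of seasons, of the worst-case cost of forced over-differencing in one-step forecasting.

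## 1. Introduction

The seasonal models of Box and Jenkins [3] remove non-stationarity by the differences $1-B^s$, where $B$ is the backward shift. Porter-Hudak [19] applied fractional powers of these differences to long memory data. With several seasons one arrives at the equation
$$\prod_{s\in S}(1-B^s)^{d_s}x_t=y_t,\tag{1}$$
where $y_t$ has short memory. Reisen, Palma, Arteche and Zamprogno [21] studied it for two seasons, and Chan and Tsai [5] allowed any number of seasons.

Another line of work treats each seasonal frequency separately. See Hylleberg, Engle, Granger and Yoo [11] and Franses and Taylor [8] for integer orders, and Hassler [10] and Giraitis and Leipus [9] for fractional ones. By [9], a model is stationary and invertible when the memory parameter at every frequency lies in $(-1/2,1/2)$.

Luz and Moklyachuk [14] developed classical and minimax-robust forecasting for periodically stationary increments of integer orders. To cover (1), they write $d_s=R_s+D_s$ with non-negative integers $R_s$, apply their theory to the increment of order $R$, and list the inequalities which $D$ has to satisfy [14, Section 4]. The reduction is repeated in [15, 16], and it is conditional on the existence of such an $R$. For one season it is enough to round $d$. Several seasons share frequencies, and at a shared frequency the rounding errors add up. This suggests a question which does not seem to have been posed:

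*Can the integer orders always be chosen as required, and if not, how much memory does the best choice leave?*

The second part of the question leads to discrepancy theory. Alon and Kalai (see [18]) bounded the hereditary discrepancy of the progressions $\{q,2q,\dots,kq\}\subset\{1,\dots,n\}$ by $n^{O(1/\log\log n)}$. Nikolov and Talwar [18] proved that this is sharp up to the constant in the exponent. On the scale $2^{c\log n/\log\log n}$, their construction and a result of Matoušek, Nikolov and Talwar [17] on subcubes give $c\ge\log_2(2/\sqrt3)-o(1)\approx0.2075$. The theorem of Banaszczyk [1] gives $c\le1/2+o(1)$. We know of no better bounds. Our main result, Theorem 6.2, determines both this quantity and the worst-case remaining memory within powers of $\log n$.

Section 2 describes the sequences and the splittings of their orders. Section 3 gives the existence criteria. Section 4 estimates the forecasting cost of over-differencing, using results of Deift, Its and Krasovsky [7] and of de la Bretèche and Tenenbaum [4]. Examples are collected in Section 5. Section 6 treats the minimax problem for two classes of seasonal patterns. The proofs are given in the Appendix.

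## 2. Stochastic sequences with fractional multiple increments

### 2.1. Memory parameters and spectral density of an increment

Let $S$ be a finite non-empty set of positive integers, called seasons. It may or may not contain $1$. For $x\in\mathbb R^S$ and an integer $q\ge1$ put
$$x[q]=\sum_{s\in S,\ q\mid s}x_s,\qquad \|x\|_S=\max_q|x[q]|.$$
Let $\Phi_q$ be the cyclotomic polynomials, normalized by $\Phi_q(0)=1$. Then
$$\chi_S^{(x)}(z):=\prod_{s\in S}(1-z^s)^{x_s}=\prod_q\Phi_q(z)^{x[q]}.$$
An *order* is a vector $d\in[0,\infty)^S$. Writing $\langle t\rangle=\lfloor t+1/2\rfloor$, we associate with it the polynomial
$$\psi_d(z)=\prod_q\Phi_q(z)^{\langle d[q]\rangle}.$$

As in [14], a sequence $\zeta(m)$ and a period $T$ generate the vector sequence $\vec\xi(m)=\{\zeta(mT+p-1)\}_{p=1}^T$. We use the following precise form of the model.

**Definition 2.1.** The sequence $\zeta$ has *periodically stationary fractional multiple increments of order $d$* if $\psi_d(B)\vec\xi$ is a zero mean stationary sequence with the spectral density
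$$|\psi_d(e^{-i\lambda})|^2\,|\chi_S^{(d)}(e^{-i\lambda})|^{-2}\,\widetilde f(\lambda),$$
where the eigenvalues of the $T\times T$ matrix $\widetilde f$ are bounded away from zero and infinity.

For $R\in\mathbb Z^S$ and $D=d-R$ consider the function
$$f_R(\lambda)=|\chi_S^{(D)}(e^{-i\lambda})|^{-2}\widetilde f(\lambda).$$
Near a frequency $\nu=2\pi a/q$ with $\gcd(a,q)=1$ it has the size $|\lambda-\nu|^{-2D[q]}$. So $D[q]$ is the memory parameter denoted by $D_\nu$ in [14].

The function $f_R$ is integrable if and only if $D[q]<1/2$ for all $q$. This means that $R[q]\ge\langle d[q]\rangle$ for all $q$, that is, $\chi_S^{(R)}$ is a polynomial divisible by $\psi_d$. The increment $\chi_S^{(R)}(B)\vec\xi$ is then stationary with the spectral density $f_R$. The minimality condition of [14] reads $\int_{-\pi}^{\pi}\operatorname{Tr}f_R^{-1}(\lambda)\,d\lambda<\infty$. It holds if and only if $D[q]>-1/2$ for all $q$.

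### 2.2. Splittings of the order

**Definition 2.2.** A splitting $d=R+D$ with $R\in\mathbb Z^S$ is *stationary* if $D[q]<1/2$ for all $q$, and *admissible* if $\|D\|_S<1/2$. The order $d$ is *generic* if no $d[q]$ belongs to $\frac12+\mathbb Z$.

Almost all orders are generic, and only generic orders can have admissible splittings. Negative $R_s$ are allowed unless stated otherwise. None of these notions depends on $T$ or $\widetilde f$.

Let $\overline S$ be the set of greatest common divisors of the non-empty subsets of $S$. We call $S$ *gcd-closed* if $\overline S=S$, and a *chain* if of any two of its elements one divides the other.

**Lemma 2.1.** (a) *The map $x\mapsto(x[s])_{s\in S}$ preserves volume in $\mathbb R^S$ and is a bijection of $\mathbb Z^S$.*

(b) *The non-zero linear forms among $x\mapsto x[q]$ are exactly the forms $x[t]$, $t\in\overline S$, and these are pairwise distinct.*

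*Proof.* See Appendix.

## 3. Existence of admissible splittings

Extend $d$ by zero to $\overline S$ and apply Lemma 2.1 to this gcd-closed set. By (a), there is a unique $R^*\in\mathbb Z^{\overline S}$ with $R^*[t]=\langle d[t]\rangle$ for all $t\in\overline S$. By (b), the same equality holds for every $q$. Hence
$$\psi_d(z)=\prod_{t\in\overline S}(1-z^t)^{R^*_t}.\tag{2}$$
An admissible $R$ must also satisfy $R[q]=\langle d[q]\rangle$ for all $q$. Therefore $d$ has an admissible splitting exactly when it is generic and $R^*$ vanishes outside $S$. The splitting is then unique, with $R=R^*$.

**Theorem 3.1.** (a) *Every generic order has an admissible splitting if and only if $S$ is gcd-closed.*

(b) *Every generic order has an admissible splitting with all $R_s\ge0$ if and only if $S$ is a chain.*

(c) *Suppose that $S$ is not gcd-closed. Then the orders $d\in[0,1)^S$ without an admissible splitting have Lebesgue measure at least $1/4$. Moreover, some order satisfies $\|d-R\|_S\ge2/3$ for all $R\in\mathbb Z^S$. Both constants are best possible.*

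*Proof.* See Appendix.

**Remark 3.1.** The increments of [14] allow varying steps, that is, operators $\prod_{s\in S}(1-B^{\mu_ss})^{R_s}$. This freedom does not remove the obstruction. Suppose that $R^*_t\ne0$ for some $t\notin S$, and add a large integer to every $d_s$. Then (2) has more than $|S|$ non-zero exponents. The exponents of such a product are unique, so no choice of steps gives $\psi_d$.

## 4. Forecasting of over-differenced increments

A stationary splitting always exists, for instance $R_s=\lceil d_s\rceil$, but it may over-difference the sequence. The cost appears when the observed past is finite. In this section $T=1$, and $\widetilde f$ is real analytic on the circle.

Write $\zeta(0)$ as the increment $\chi_S^{(R)}(B)\zeta(0)$ plus a combination of observed values, and project this increment on the $N$ preceding increments. Denote the mean square error by $\Delta_N$.

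We use [7, Theorem 1.8]. Consider a spectral density $e^{V(\lambda)}\prod_j|e^{i\lambda}-z_j|^{2\alpha_j}$ with real analytic $V$, finitely many distinct points $z_j$ of the unit circle, and $\alpha_j>-1/2$. Then
$$\Delta_N=\Delta_\infty\Big(1+\frac1N\sum_j\alpha_j^2+O(N^{-2})\Big),\qquad N\to\infty,$$
where $\Delta_\infty$ depends only on $V$.

There are $\varphi(q)$ roots of unity of order $q$, and $\sum_{q\mid t}\varphi(q)=t$. So for a fixed stationary splitting the coefficient of $1/N$ is
$$Q(D)=\sum_q\varphi(q)D[q]^2=\sum_{s,t\in S}\gcd(s,t)D_sD_t.$$
The worst-case cost is therefore
$$\kappa(S)=\sup_d\ \min\{Q(D):\ d=R+D\text{ is a stationary splitting}\}.$$

Let $\mathcal M(S)=\bigcup_{s\in S}\{z:z^s=1\}$. If $\psi_d(B)$ is used in place of $\chi_S^{(R)}(B)$, the coefficient of $1/N$ never exceeds $|\mathcal M(S)|/4$. The next theorem shows what is lost by using only the seasons of the model.

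**Theorem 4.1.** *If $S$ is gcd-closed, then $\kappa(S)=|\mathcal M(S)|/4$. For arbitrary sets of seasons, as $r\to\infty$,*
$$\sup_{|S|\le r}\frac{\kappa(S)}{|\mathcal M(S)|}=\exp\Bigg((2\sqrt2+o(1))\sqrt{\frac{\log r\,\log\log\log r}{\log\log r}}\Bigg).\tag{3}$$

*Proof.* See Appendix.

The function in (3) comes from the theorem of de la Bretèche and Tenenbaum [4] on Gál sums, which sharpens results of Bondarenko and Seip [2]. Our proof is a reduction to that theorem in both directions.

## 5. Examples for some special seasonal patterns

**Example 5.1.** The set $S=\{2,3\}$ is one of the examples in [14, Section 4]. The admissible remainders form the hexagon $|D_2|,|D_3|,|D_2+D_3|<1/2$, of area $3/4$. So exactly a quarter of the orders have no admissible splitting.

One such order is $d_2=d_3=1/3$. The stationary splitting with the least $Q$ has $R_2=1$, $R_3=0$. It violates the minimality condition and gives $Q=7/9$. The operator $\psi_d(B)=1-B$ satisfies the minimality condition and gives the coefficient $4/9$.

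**Example 5.2.** For hourly data, $\{1,24,168\}$ is a chain. Adding a year of $8760$ hours gives a gcd-closed set which is not a chain. Generic orders can then be split, but some need a negative $R_{24}$.

With a mean year of $8766$ hours instead, $\overline S=S\cup\{6\}$ and $x[6]=x[24]+x[8766]$. Exactly a quarter of the orders now have no admissible splitting. By (2), the generic ones among them need a power of $1-B^6$, although the model has no six-hour season.

**Example 5.3.** Let $S$ consist of the integers in $(n/2,n]$, and let all $d_s=1/2$. Since $D[s]=D_s$, stationarity forces $D_s\le-1/2$ for every $s$. Thus every stationary splitting has $D[1]\le-n/4$.

## 6. Minimax (robust) choice of the integer orders

**Definition 6.1.** The *residual memory* of $S$ is
$$\rho(S)=\max_d\min_{R\in\mathbb Z^S}\|d-R\|_S.$$
An order attaining the maximum is *least favorable*. We write $\rho^{\rm st}(S)$ for the corresponding supremum when the minimum is taken over stationary splittings only.

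By Section 3, $\rho(S)=1/2$ for gcd-closed $S$, and $\rho(S)\ge2/3$ otherwise. The lower bounds below hold for arbitrary integer $R$. The upper bounds are achieved with $R_s\in\{\lfloor d_s\rfloor,\lfloor d_s\rfloor+1\}$. Hence Theorems 6.1 and 6.2 remain true under the requirement $R_s\ge0$ of [14].

### 6.1. Least favorable orders in the class of $r$ seasons

**Theorem 6.1.** *For every $r\ge1$,*
$$\max_{|S|=r}\rho(S)=\frac{\lfloor(r+1)^2/4\rfloor}{r+1},$$
$$\max_{|S|=r}\rho^{\rm st}(S)=\max_{1\le k\le r}(r+1-k)\Big(1-\frac1{2k}\Big)=r-\sqrt{2r}+O(1).$$
*Both maxima are attained for $s_j=p_1\cdots p_r/p_j$, where $p_1,\dots,p_r$ are distinct primes. For this set, the order with all coordinates equal to $\lfloor(r+1)/2\rfloor/(r+1)$ is least favorable.*

*Proof.* See Appendix.

The first constant and its extremal vector are familiar from the deep holes of the root lattice $A_r$ [6].

### 6.2. Least favorable orders in the class of seasons not exceeding $n$

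The seasons in Theorem 6.1 are very long. For bounded seasons, Example 5.3 and the choice $R_s=\lceil d_s\rceil$ show that the maximum of $\rho^{\rm st}(S)$ over $S\subset\{1,\dots,n\}$ lies between $n/4$ and $n$. The quantity
$$\rho_n=\max_{S\subset\{1,\dots,n\}}\rho(S)$$
is much smaller and harder to find.

The factorization norm of a real matrix $M$ is
$$\gamma_2(M)=\min\Big\{\max_a|\mathbf u_a|\cdot\max_b|\mathbf v_b|:\ M_{ab}=\mathbf u_a\cdot\mathbf v_b\Big\},$$
where the vectors belong to a Euclidean space. The hereditary discrepancy $\operatorname{herdisc}M$ is the maximum of $\min_{\varepsilon\in\{\pm1\}^J}\|M_J\varepsilon\|_\infty$ over all sets $J$ of columns. Let $H_n$ be the matrix whose rows are the indicators of the progressions $\{q,2q,\dots,kq\}\subset\{1,\dots,n\}$.

For $0<x<1$ define
$$M_k(x)=\big(x^b\,\mathbb I\{a\le b\}\big)_{a,b=0}^k,\qquad g_k(x)=\gamma_2(M_k(x)),\qquad g(x)=\sup_kg_k(x).$$

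**Lemma 6.1.** *We have $g(x)=g_k(x)$ whenever $x^{2k+2}\le1-x^2$. The function $g$ is continuous, and $1\le g(x)\le(1-x^2)^{-1/2}$. Moreover,*
$$g(x)=1\quad\text{for }x^2\le\tfrac12,\qquad g(x)=\frac{2x^2}{\sqrt{4x^2-1}}\quad\text{for }\tfrac12\le x^2\le\tfrac58.$$

*Proof.* See Appendix.

Thus the product over primes in the following definition has only finitely many factors different from $1$:
$$G(\alpha)=\prod_pg(p^{-\alpha}),\qquad K(n)=\min_{\alpha>0}n^\alpha G(\alpha).$$
The sign $\ll$ denotes an inequality up to an absolute constant factor.

**Theorem 6.2.** *For all sufficiently large $n$,*
$$\frac{K(n)}{(\log n)^{5/4}}\ll\rho_n\ll K(n)(\log n)^{1/2},\qquad \rho_n\le\operatorname{herdisc}H_n\ll K(n)(\log n)^{3/2}.$$
*Each of $\log K(n)$, $\log\rho_n$ and $\log\operatorname{herdisc}H_n$ has the form*
$$\frac{\log2}{2}\cdot\frac{\log n}{\log\log n+\log\log\log n-1-\log\log4+o(1)}.\tag{4}$$

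*Proof.* See Appendix.

**Remark 6.1.** A season $s$ affects $\tau(s)$ of the parameters $D[q]$, where $\tau$ is the divisor function. Vector balancing therefore suggests the answer $\max_{s\le n}\sqrt{\tau(s)}$. By Ramanujan [20], its logarithm has the form (4) with the denominator $\log\log n-1+o(1)$. So this guess has the correct leading constant, but is too large by a factor exceeding every power of $\log n$.

## 7. Conclusions

We have studied the reduction of fractional multiple seasonal increments to stationary increments of integer order satisfying the minimality condition. With non-negative integer orders, it is available for all generic fractional orders exactly when the seasons form a chain. If negative integer orders are allowed, the condition is gcd-closedness. Passing from $S$ to $\overline S$ always repairs the reduction for generic orders.

Without this repair, we have found the worst-case residual memory exactly for a given number of seasons, and within logarithmic factors for a given bound on their length. The latter result also determines the hereditary discrepancy of homogeneous arithmetic progressions within logarithmic factors. The exact powers of $\log n$ in Theorem 6.2 remain open.

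## Appendix. Proofs

### Proof of Lemma 2.1

The form $x[s]$ is $x_s$ plus a sum of some $x_t$ with $t>s$. So the map in (a) has an integer triangular matrix with unit diagonal.

If $q$ divides some season, put $\bar q=\gcd\{s\in S:q\mid s\}\in\overline S$. The numbers $q$ and $\bar q$ have the same multiples in $S$, so $x[q]=x[\bar q]$. For $t\in\overline S$ we have $\bar t=t$. Hence $t$ is determined by the form $x[t]$, which is non-zero. $\square$

### Proof of Theorem 3.1

Sufficiency in (a) follows from (2), and necessity follows from (c).

(b) For a chain $s_1\mid\dots\mid s_r$ we have $R^*_{s_r}=\langle d_{s_r}\rangle\ge0$ and $R^*_{s_j}=\langle d[s_j]\rangle-\langle d[s_{j+1}]\rangle\ge0$ for $j<r$.

Conversely, suppose that neither of $a,b\in S$ divides the other. Take $d_a=d_b=0.6$ and all other $d_s=0$. This order is generic, and
$$\psi_d(z)=\frac{(1-z^a)(1-z^b)}{1-z^{\gcd(a,b)}}.$$
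So $R^*_{\gcd(a,b)}=-1$, and there is no admissible splitting with $R\ge0$.

(c) Take $t\in\overline S\setminus S$. By Lemma 2.1(a), $x[t]=\sum_{s\in S}c_sx[s]$ with integers $c_s$. The form $x[t]$ is non-zero, has non-negative coefficients, and differs from every $x[s]$. Hence $\sum_s|c_s|\ge2$.

The measure of the orders in $[0,1)^S$ having an admissible splitting equals the volume of $\{D:\|D\|_S<1/2\}$. In the coordinates $D[s]$, this volume is at most $\mathsf P\{|\sum_sc_sU_s|<1/2\}$, where the $U_s$ are independent and uniform on $(-1/2,1/2)$. If some $|c_s|\ge2$, this probability is at most $1/2$. Otherwise two coefficients equal $\pm1$. The sum of the two corresponding terms falls in any interval of length $1$ with probability at most $3/4$, which gives the first claim.

Next choose $y$ with $|y_s|\le1/3$ and $\sum_sc_sy_s=2/3$, and an order $d$ with $d[s]\equiv y_s\pmod1$ for $s\in S$. Consider any splitting. If $D[s]\ne y_s$ for some $s$, then $|D[s]|\ge2/3$. Otherwise $D[t]=2/3$.

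For $S=\{2,3\}$ both constants are attained, by Example 5.1 and Theorem 6.1. $\square$

### Proof of Theorem 4.1

For gcd-closed $S$, the splitting with $R=R^*$ is stationary and has $\|D\|_S\le1/2$. If $d[s]\in\frac12+\mathbb Z$ for all $s\in S$, then every splitting has $|D[q]|\ge1/2$ for all $q$ dividing a season. This proves the first statement.

Put $e(s,t)=\gcd(s,t)/\sqrt{st}$, a positive semidefinite kernel. Over all sets of $r$ positive integers, let $\Gamma(r)$ be the supremum of $r^{-1}\sum_{s,t}e(s,t)$, and let $\Lambda(r)$ be the supremum of the largest eigenvalue of $(e(s,t))$. By [4, Théorèmes 1.1 and 1.2], both have the form of the right side of (3). Powers of $\log r$ are absorbed by the term $o(1)$.

*Upper bound.* For $|S|\le r$, the choice $R_s=\lceil d_s\rceil$ gives
$$\kappa(S)\le\sum_{s,t}\sqrt{st}\,e(s,t)\le\Lambda(r)\sum_{s\in S}s.$$
Let $C_s$ be the group of $s$th roots of unity. If $t<s$, then $C_s\cap C_t\subset C_{s/p}$ for some prime $p\mid s$. Thus $C_s\setminus\bigcup_{t\in S,\,t<s}C_t$ has at least $s\prod(1-1/p)$ elements, where the product is over fewer than $r$ distinct primes. By Mertens' theorem this number is $\gg s/\log(2r)$. These sets are disjoint, so $\sum_{s\in S}s\ll|\mathcal M(S)|\log(2r)$.

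*Lower bound.* Choose a set $F$ of size $r$ with $\sum_{s,t\in F}e(s,t)\ge r\Gamma(r)/2$. Put
$$F_i=F\cap[2^i,2^{i+1}),\qquad e_{ij}=\sum_{s\in F_i,\,t\in F_j}e(s,t),\qquad J=\lceil2\log_2r\rceil.$$
We have $e(s,t)\le\sqrt{s/t}$ for $s\le t$, so the terms with $|i-j|>J$ contribute at most $r$ in total. Positive semidefiniteness gives $e_{ij}\le(e_{ii}+e_{jj})/2$. Hence $(2J+1)\sum_ie_{ii}\ge r\Gamma(r)/2-r$. For large $r$, some non-empty $S=F_i$ therefore satisfies $e_{ii}\gg|S|\Gamma(r)/\log r$.

No element of this $S$ divides another. If all $d_s=1/2$, stationarity forces $D_s\le-1/2$ for all $s$. Thus $\kappa(S)\ge2^ie_{ii}/4$, while $|\mathcal M(S)|\le2^{i+1}|S|$. $\square$

### Proof of Theorem 6.1

*Upper bounds.* Arrange the fractional parts of the $d_s$ as $f_1\le\dots\le f_r$, and put $f_0=0$. Round the first $k$ coordinates down, and replace each of the others by its integer part plus one. Then
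$$\|D\|_S\le\max\Big\{\sum_{j\le k}f_j,\ \sum_{j>k}(1-f_j)\Big\}.$$
Take the largest $k\in\{0,\dots,r\}$ with $f_k\le(r+1-k)/(r+1)$. The two sums are at most $k(r+1-k)/(r+1)$ and $(r-k)(k+1)/(r+1)$ respectively. This gives the bound for $\rho$.

For $\rho^{\rm st}$, round everything down if $\sum_jf_j<1/2$. Otherwise take the first $k$ with $f_1+\dots+f_k\ge1/2$, and round down only the first $k-1$ coordinates. This splitting is stationary. Since $f_k\ge1/(2k)$, it has $\|D\|_S\le(r+1-k)(1-1/(2k))$.

*Lower bounds.* Encoding a set system by primes is a device of Alon and Kalai (see [18]). For $I\subset\{1,\dots,r\}$, the number $\prod_{j\notin I}p_j$ divides $s_j$ exactly when $j\in I$. So every subset sum of $D$ is one of the $D[q]$.

Let $h=\lfloor(r+1)/2\rfloor$ and all $d_s=h/(r+1)$. Either at least $h$ of the $R_s$ are positive, or at least $r+1-h$ are non-positive. In both cases some subset sum of $D$ has modulus at least $h(r+1-h)/(r+1)$, which is the required value.

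Finally, let all $d_s=1/(2k)$. A stationary splitting has at most $k-1$ non-positive $R_s$. The remaining $D_s$ sum to at most $-(r+1-k)(1-1/(2k))$. The maximum over $k$ occurs at $k=\sqrt{r/2}+O(1)$. $\square$

### Properties of the factorization norm

By definition, $\gamma_2$ does not increase when rows or columns are deleted, repeated, or multiplied by numbers in $[-1,1]$. We use four known facts, where $\|\cdot\|_*$ is the sum of the singular values.

* **(F1)** [12, Theorem 17]. $\gamma_2(M\otimes M')=\gamma_2(M)\gamma_2(M')$.
* **(F2)** [12, Theorem 9]. $\gamma_2(M)=\max\|\operatorname{diag}(\sqrt\varpi)\,M\operatorname{diag}(\sqrt w)\|_*$ over probability vectors $\varpi,w$. We call a maximizing pair *optimal*.
* **(F3)** [17]. If $M\neq0$ has $m\ge2$ rows, then $\operatorname{herdisc}M\ll\gamma_2(M)\sqrt{\log m}$. Also, for some $k$, some $k\times k$ submatrix $M'$ has $|\det M'|^{1/k}\gg\gamma_2(M)/\log m$. The $n\times n$ triangular matrix of ones has $\gamma_2\ll\log n$.
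* **(F4)** [13]. For every $x$ with coordinates in $[0,1]$ there is a $y$ with coordinates in $\{0,1\}$ such that $\|M(x-y)\|_\infty\le\operatorname{herdisc}M$.

By (F1), tensor products of optimal pairs are optimal. We also need the following consequence of (F2).

**Lemma A.1.** *If $(\varpi,w)$ is optimal for $M\ne0$, then for every real vector $c$,*
$$\gamma_2(M\operatorname{diag}c)^2\ge\gamma_2(M)^2\sum_bw_bc_b^2.$$

*Proof.* Put $\gamma=\gamma_2(M)$ and $Z=\operatorname{diag}(\sqrt\varpi)M\operatorname{diag}(\sqrt w)$. Choose $U$ of operator norm $1$ with $\sum_{a,b}U_{ab}Z_{ab}=\|Z\|_*=\gamma$, and put $\omega_b=\sum_aU_{ab}Z_{ab}$. By (F2), for every real vector $z$,
$$\sum_b\omega_bz_b\le\|Z\operatorname{diag}z\|_*\le\gamma\Big(\sum_bw_bz_b^2\Big)^{1/2}.$$
Equality holds at $z=(1,\dots,1)$. So the gradients of the two outer expressions agree there, which gives $\omega_b=\gamma w_b$. Now take $z_b=c_b^2$ and apply (F2) to $M\operatorname{diag}c$:
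$$\gamma\sum_bw_bc_b^2\le\|Z(\operatorname{diag}c)^2\|_*\le\gamma_2(M\operatorname{diag}c)\Big(\sum_bw_bc_b^2\Big)^{1/2}.\qquad\square$$

### Proof of Lemma 6.1

Clearly $1=g_0\le g_1\le\cdots$. Taking the $\mathbf u_a$ orthonormal gives $g_k^2\le\max_b(b+1)x^{2b}\le(1-x^2)^{-1}$.

Write $\mathbb I\{a\le b\}=\mathbf u_a\cdot\mathbf v_b$ for $a,b\le k$, with $|\mathbf u_a|\le1$ and $x^b|\mathbf v_b|\le g_k$. Add a unit vector $\mathbf u_{k+1}$ orthogonal to all these vectors, and put $\mathbf v_{k+1}=\mathbf v_k+\mathbf u_{k+1}$. This extends the factorization, and $x^{2k+2}|\mathbf v_{k+1}|^2\le x^2g_k^2+x^{2k+2}$. Consequently $g_{k+1}=g_k$ if
$$x^{2k+2}\le(1-x^2)g_k(x)^2.\tag{5}$$
Condition (5) then holds for all larger $k$, so $g=g_k$. This proves the first statement, the continuity of $g$, and the equality $g=1$ for $x^2\le1/2$.

Let $y=2x^2\ge1$. Take unit vectors in the plane with $\mathbf u_0\cdot\mathbf u_1=1-1/y$. The vectors $\mathbf v_0,\mathbf v_1$ determined by them satisfy
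$$|\mathbf v_0|^2=x^2|\mathbf v_1|^2=\frac{y^2}{2y-1}.$$
For the reverse inequality use the pair
$$\varpi=\frac{(y,\ y-1)}{2y-1},\qquad w=\frac{(1,\ 2y-2)}{2y-1}.\tag{6}$$
For a $2\times2$ matrix, $\|Z\|_*^2=\sum Z_{ab}^2+2|\det Z|$. Here this equals
$$\varpi_0w_0+x^2w_1+2x\sqrt{\varpi_0\varpi_1w_0w_1}=\frac{y^2}{2y-1}.$$
Hence $g_1=y/\sqrt{2y-1}$, and (5) with $k=1$ becomes $x^2\le5/8$. $\square$

The proof shows that for $x^2\le5/8$ and $k\ge1$ the pair (6), with $y=\max(1,2x^2)$ and extended by zeros, is optimal for $M_k(x)$.

### Proof of Theorem 6.2

Let $A_n=(\mathbb I\{q\mid s\})_{q,s\le n}$ and $L=\log n$. The core of the proof is the estimate
$$K(n)L^{-1/4}\ll\gamma_2(A_n)\le K(n).\tag{7}$$
The upper bound applies Rankin's trick to a norm instead of a counting function. The lower bound adapts Cramér's exponential change of measure, with the tilted measure supplied by an optimal pair.

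We use the notation
$$\ell=\log2,\qquad\alpha=\frac{\ell}{2u},\qquad P=e^u,\qquad\theta=\frac{\log(8/5)}{\ell}<1.$$
Then $p^{-2\alpha}\le1/2$ for $p\ge P$, and $p^{-2\alpha}\le5/8$ for $p\ge P^\theta$.

**Step 1. Asymptotics of $K(n)$.** For $p\le P$ write $2p^{-2\alpha}=e^t$, where $t=(\ell/u)\log(P/p)\in[0,\ell]$. If $p\ge P^\theta$, Lemma 6.1 gives
$$\log g(p^{-\alpha})=t-\tfrac12\log(2e^t-1)=\tfrac12t^2+O(t^3).$$
The smaller primes contribute $O(P^\theta\log u)$ to $\log G(\alpha)$, by the upper bound on $g$. The prime number theorem and partial summation give $\sum_{p\le P}\log^j(P/p)\sim j!\,P/u$ for $j=2,3$. Therefore
$$\log G(\alpha)\sim\ell^2e^u/u^3,\qquad u\to\infty.$$

We have to minimize $h(u)=\ell L/(2u)+\log G(\ell/(2u))$. This function is continuous and tends to infinity at both ends of $(0,\infty)$, so the minimum is attained. Let $u_0$ be the larger root of $e^u=Lu/(2\ell)$. Then
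$$u_0=\log L+\log\log L-\log\log4+o(1).$$
Put $u=u_0+v$ and $\eta=\ell L/(2u_0^2)$. By convexity, $\ell L/(2u)\ge\eta(u_0-v)$, and the difference is $o(\eta)$ for $|v|\le2$. Also $\log G\ge0$ everywhere, and $\log G\sim\eta e^v(1+v/u_0)^{-3}$ uniformly for $v\ge-2$.

It follows that $h(u)/\eta-u_0$ equals $e^v-v+o(1)$ for $|v|\le2$, and is at least $2$ for $|v|\ge2$ and large $n$. So every minimizer has $v=o(1)$, and
$$\log K(n)=\eta\,(u_0+1+o(1))=\frac{\ell L}{2(u_0-1+o(1))}.$$
This is (4) for $K(n)$. From now on $\alpha$, $u$ and $P$ correspond to a minimizer. In particular, $P/u\ll L$.

**Step 2. Upper bound in (7).** By unique factorization, $(s^{-\alpha}\mathbb I\{q\mid s\})_{q,s\le n}$ is a submatrix of $\bigotimes_{p\le n}M_n(p^{-\alpha})$. By (F1), its norm is at most $G(\alpha)$. Multiplying column $s$ by $s^\alpha\le n^\alpha$ gives $\gamma_2(A_n)\le K(n)$.

**Step 3. A random integer centered at $n$.** Fix $k\ge1$ so large that $g_k(x)=g(x)$ for all $x\le2^{-\alpha/2}$. For $\beta\ge\alpha/2$ put
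$$M^\beta=\bigotimes_{p\le P^2}M_k(p^{-\beta}).$$
Its entries are $s^{-\beta}\mathbb I\{q\mid s\}$, where $q$ and $s$ divide $\prod_{p\le P^2}p^k$. Its norm is $G(\beta)$, since $g(p^{-\beta})=1$ for $p>P^2$.

Choose an optimal pair for each factor, taking (6) whenever $p^{-2\beta}\le5/8$. The column weights define independent random exponents $b_p$ and a random integer $s=\prod_pp^{b_p}$. Denote the expectation by $\mathsf E_\beta$.

The columns $b\ge j$ of $M_k(x)$ form the matrix $x^jM_{k-j}(x)$ with its first row repeated. Lemma A.1 with $c_b=\mathbb I\{b\ge j\}$ thus gives $\sum_{b\ge j}w_b\le x^{2j}$ for every optimal pair. At $\beta=\alpha$, the variables $X_p=\alpha b_p\log p$ therefore satisfy
$$\mathsf P\{X_p\ge t\}\le e^{-2t},\qquad t\ge0.\tag{8}$$

Apply Lemma A.1 to $M^\beta$ with $c_s=s^{\beta-\alpha}$, then Jensen's inequality, and then the minimality of $\alpha$:
$$(\beta-\alpha)\,\mathsf E_\beta\log s\le\log G(\alpha)-\log G(\beta)\le(\beta-\alpha)L.$$
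So $\mathsf E_\beta\log s\le L$ for $\beta>\alpha$, and $\mathsf E_\beta\log s\ge L$ for $\beta<\alpha$.

Let $\beta\to\alpha$ from each side along sequences for which all the pairs converge. The limits are two families of pairs optimal at $\alpha$, with means of $\log s$ on opposite sides of $L$. Both coincide with (6) for $p>P^\theta$. Pass from one family to the other, changing one prime at a time. By (8), $0\le\mathsf EX_p\le1/2$ for every optimal pair. Hence for one of the families encountered, the sum $X=\sum_pX_p=\alpha\log s$ satisfies
$$|\mathsf EX-\alpha L|\le1/2.\tag{9}$$
We fix this family.

**Step 4. Lower bound in (7).** Let $\sigma^2=\operatorname{Var}X$. Since $X_p=0$ for $p\ge P$, inequality (8) gives $\sigma^2\ll P/u\ll L$.

For $P/4<p\le P/2$, the variable $X_p$ takes only the values $0$ and $\alpha\log p\sim\ell/2$. By (6), the second value has probability of order $1/u$. Summing the variances over these primes gives $\sigma^2\gg P/u^2$.

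For $p>P^\theta$ we have $0\le X_p<1$, so $\mathsf E|X_p-\mathsf EX_p|^3\le\operatorname{Var}X_p$. For the remaining primes this moment is $O(1)$ by (8). Thus, for large $n$,
$$\sum_p\mathsf E|X_p-\mathsf EX_p|^3\le\sigma^2+O(P^\theta)\le2\sigma^2.$$

By the Berry–Esseen theorem, the distribution function of $X$ differs from the normal one with the same mean and variance by at most $C_0\sigma^{-3}\sum_p\mathsf E|X_p-\mathsf EX_p|^3\le2C_0/\sigma$. Here $C_0$ is an absolute constant. Put $W=12C_0+3$. Using (9) and $\sigma\to\infty$, we get for large $n$
$$\mathsf P\{\alpha L-W<X\le\alpha L\}\ge\frac{W}{3\sigma}-\frac{4C_0}{\sigma}=\frac1\sigma.$$

Now take $c_s=s^\alpha\mathbb I\{s\le n\}$. Apart from zero rows and columns, $M^\alpha\operatorname{diag}c$ is a submatrix of $A_n$. Lemma A.1 yields
$$\gamma_2(A_n)^2\ge G(\alpha)^2\,\mathsf E\big[e^{2X}\mathbb I\{X\le\alpha L\}\big]\ge\frac{e^{-2W}K(n)^2}{\sigma}\gg\frac{K(n)^2}{L^{1/2}}.$$
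This proves (7).

**Step 5. Passage to the residual memory.** Applying (F4) to the columns $S$ of $A_n$ and to the fractional parts of $d$, and then (F3), we obtain
$$\rho_n\le\operatorname{herdisc}A_n\ll K(n)L^{1/2}.$$

For the lower bound we use the volume argument of Lovász, Spencer and Vesztergombi [13]. By (F3) and (7), $A_n$ has a $j\times j$ submatrix $A'$ with $|\det A'|^{1/j}\gg K(n)L^{-5/4}$. Let $S$ be its set of columns. The integer translates of $\{D:\|D\|_S\le\rho(S)\}$ cover $\mathbb R^S$, so this set has volume at least $1$. It is contained in $\{D:\|A'D\|_\infty\le\rho(S)\}$, whose volume is $(2\rho(S))^j/|\det A'|$. Hence
$$\rho_n\ge\rho(S)\ge\tfrac12|\det A'|^{1/j}\gg K(n)L^{-5/4}.$$

Finally, the rows of $A_n$ are among those of $H_n$, so $\rho_n\le\operatorname{herdisc}H_n$. The rows of $H_n$ have the form $(\mathbb I\{q\mid s\}\mathbb I\{s\le m\})_{s\le n}$ with $q,m\le n$. So $H_n$ has at most $n^2$ rows and is a submatrix of the tensor product of $A_n$ and the triangular matrix of ones. By (F1), (F3) and (7), $\operatorname{herdisc}H_n\ll K(n)L^{3/2}$.

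Powers of $L$ do not affect (4), because $\log L=o(L/\log^2L)$. $\square$
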